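\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{Exact recoverability from dense adversarial corruptions of Fourier measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen and Tran \cite{NT} proved that a sparse signal survives the gross corruption of most of its Fourier measurements, provided the errors are random. This paper shows that the phenomenon persists when an adversary who knows the signal chooses both the locations and the values of the errors. Fix $\alpha>0$ and let the length $n$ be a large prime. Suppose that only a fraction $\alpha$ of $Ck^{C}\log n$ random Fourier measurements are correct. For almost every support of size $k\le n^{c}$, and for all amplitudes, a polynomial-time decoder returns a list of at most $\lfloor 1/\alpha\rfloor$ signals that contains the true one to any requested precision. Here $c$ and $C$ depend on $\alpha$. In particular, every fraction of errors below $1/2$ is corrected uniquely. The fraction $1/2$ and the list size are optimal, whereas $\ell_1$-minimization already fails at a fraction $O(k^{-1/2})$. Under additional dense noise the error is within a dimension-free factor of that of an oracle. If running time is ignored, $O(k\log n)$ measurements suffice. The main tool is an uncertainty principle for unions of two sets without short additive relations.
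\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, dense error correction, adversarial errors, discrete Fourier transform, list decoding, uncertainty principle, sum of squares.
\end{IEEEkeywords}

\section{Introduction}

A $k$-sparse vector $x^\star\in\C^n$ can be reconstructed from a small random set $\Omega$ of its Fourier coefficients \cite{CRT}. When some of these $m=|\Omega|$ measurements are unreliable, the observations take the form
\begin{equation}\label{eq:model}
y=F_\Omega x^\star+e^\star+\nu ,
\end{equation}
where the nonzero entries of $e^\star$ have unknown locations and arbitrary sizes, and $\nu$ is small dense noise. Building on the work of Wright and Ma \cite{WM}, Nguyen and Tran \cite{NT} analyzed the program
\begin{equation}\label{eq:l1}
\min_{x,e}\ \norm{x}_1+\lambda\norm{e}_1\qquad\text{subject to}\qquad y=F_\Omega x+e .
\end{equation}
They showed that it corrects a large constant fraction of errors from $O(k\log^2n)$ measurements, if the signs of $x^\star$ and the support of $e^\star$ are random. For fractions above one half, the signs of $e^\star$ have to be random as well.

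With Gaussian measurements a constant fraction of errors can be corrected wherever they fall \cite{CT,Li}. Fourier measurements appear to be different. The transform of a sparse vector can be concentrated on a fraction $1/k$ of the measurements, and an adversary can add such a transform to the data without being noticed. Choosing $x^\star$ at random does not rescue \eqref{eq:l1}, because the adversary supplies the bad vector. In fact, for every support and every $\lambda$, the program fails under $O(m/\sqrt k)$ errors (Proposition \ref{prop:l1}).

We show that the measurements themselves are not at fault. A sparse vector with a concentrated transform must have additive relations in its support, and a typical support has no short ones. A decoder that uses this information corrects any fraction of adversarial errors below $1/2$. It produces a list of optimal size when the fraction approaches $100\%$.

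\subsection{Motivational applications}

Random error locations are hard to justify in the following situations.
\begin{itemize}
\item \textit{Saturation and jamming.} A receiver clips exactly the largest samples, and a jammer destroys bursts or periodic patterns.
\item \textit{Compromised sensors.} Captured nodes of a network can coordinate their reports so as to imitate another sparse signal.
\item \textit{Unlabeled mixtures.} If each measurement comes from one of several sparse sources, then most of the data are structured errors from the viewpoint of any one source.
\end{itemize}

\subsection{Notations and organization of the paper}

Vectors are indexed by $\Z_n$, $n\ge2$. We put $\chi_\xi(t)=e^{2\pi i\xi t/n}$ and $Fx=\sum_\xi x_\xi\chi_\xi$, and $F_\Omega x$ is the restriction of $Fx$ to $\Omega$. Averages over $t\in\Z_n$ and over $t\in\Omega$ are written $\av{\cdot}$ and $\av{\cdot}_\Omega$, so that $\av{|Fx|^2}=\norm{x}_2^2$. The \emph{bias} of $\Omega$ is $\beta(\Omega)=\max_{d\neq0}|\av{\chi_d}_\Omega|$. A vector $h$ is \emph{Hermitian} if $h_{-\xi}=\overline{h_\xi}$, that is, if $Fh$ is real.

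Section \ref{sec:main} states the results. Section \ref{sec:structure} introduces a certificate and builds the core of the decoder from it. The certificate is proved in Section \ref{sec:cert} and the theorems in Section \ref{sec:thms}. Section \ref{sec:oracle} treats optimality, and Section \ref{sec:disc} concludes.

\section{Main results}\label{sec:main}

\subsection{Sparse model}

A set $\Lambda=-\Lambda\subset\Z_n$ is \emph{$q$-free} if every list of at most $q$ of its elements (repetitions allowed) with sum zero splits into pairs $\{\xi,-\xi\}$. Let $\X(k,q)$ be the set of all $x\in\C^n$ whose support lies in some $q$-free set of size at most $2k$. Signs, phases and magnitudes are unrestricted.

Almost every small support is of this kind. Suppose $n$ has no prime factor $\le q$, and let $T=\{\xi_1,\dots,\xi_k\}$ be uniformly random with $k\le n/2$. There are at most $(2k+1)^q$ integer relations $\sum c_i\xi_i=0$ with $0<\sum|c_i|\le q$. Conditioning on all but one of the elements shows that each holds with probability at most $2/n$. Hence
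\begin{equation}\label{eq:random}
\mathbb{P}\big(T\cup(-T)\text{ is $q$-free}\big)\ge 1-2(2k+1)^q/n .
\end{equation}
In Theorems \ref{thm:unique}--\ref{thm:info}, $\Omega$ is a uniformly random subset of $\Z_n$ of size $m$.

\subsection{Exact recovery when fewer than half of the measurements are corrupted}

\begin{thm}\label{thm:unique}
For every $\rho\in(0,1/2)$ there are constants $c,C>0$ with the following property. Let $n\ge C$ be prime, $k\le n^c$ and $m\ge Ck^C\log n$, and let $T$ be a uniformly random set of size $k$. With probability at least $1-Cn^{-1/2}$, the following holds for all $x^\star$ supported on $T$ and all $e^\star$ with at most $\rho m$ nonzero entries. Given $\Omega$, $k$, $y=F_\Omega x^\star+e^\star$ and any $\sigma>0$, a deterministic decoder returns $\widehat x$ with $\norm{\widehat x-x^\star}_2\le\sigma$ in time
\begin{equation}\label{eq:time}
\big(n\log(2+\norm{y}_\infty/\sigma)\big)^{C}.
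\end{equation}
\end{thm}

Recovery is thus exact in the usual numerical sense: the cost is polynomial in the number of digits requested. The decoder does not know $T$, and $e^\star$ may depend on $\Omega$, on $x^\star$ and on the decoder.

\subsection{Stable recovery when nearly all measurements are corrupted}

Call $x$ \emph{$(\alpha,\sigma)$-consistent} with $y$ if $|y_t-Fx(t)|\le\sigma$ for at least $\alpha m$ indices $t\in\Omega$. The next theorem is our main result.

\begin{thm}\label{thm:list}
For every $\alpha\in(0,1)$ there are constants $q,C$ with the following property. Suppose $n$ has no prime factor $\le q$ and $m\ge Ck^C\log n$. With probability at least $1-2/n$, the following holds for all $y\in\C^\Omega$ and $\sigma>0$. A deterministic decoder, given $(\Omega,k,y,\sigma)$ and running in time \eqref{eq:time}, returns at most $\lfloor1/\alpha\rfloor$ vectors. Every $(\alpha,\sigma)$-consistent $x^\star\in\X(k,q)$ satisfies
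\[
\norm{\widehat x-x^\star}_2\le C\sigma
\]
for one of the returned vectors $\widehat x$.
\end{thm}

Theorem \ref{thm:unique} follows by taking $\alpha=1-\rho$, rescaling $\sigma$, and using \eqref{eq:random} with $c\le1/(2q)$. Noise of bounded energy is covered as well. If $\norm{\nu}_2\le\sigma\sqrt m$, then at most $\epsilon m$ entries of $\nu$ exceed $\sigma/\sqrt\epsilon$. Taking $\epsilon=(1/2-\rho)/2$ gives the following.

\begin{cor}\label{cor}
In the setting of Theorem \ref{thm:unique}, with adjusted constants, let $y$ obey \eqref{eq:model} with $\norm{\nu}_2\le\sigma\sqrt m$. Then the decoder returns $\widehat x$ with $\norm{\widehat x-x^\star}_2\le C\sigma$.
\end{cor}

The power of $k$ in the number of measurements is needed only for the running time.

\begin{thm}\label{thm:info}
For every $\alpha\in(0,1)$ there are constants $q,C$ with the following property. Suppose $n$ has no prime factor $\le q$ and $m\ge Ck\log n$. With probability at least $1-1/n$, for all $y$ and $\sigma\ge0$, the $(\alpha,\sigma)$-consistent members of $\X(k,q)$ lie in at most $\lfloor1/\alpha\rfloor$ balls of radius $C\sigma$.
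\end{thm}

These results rest on an uncertainty principle whose constants do not depend on the sparsity.

\begin{thm}\label{thm:up}
For every $\epsilon>0$ there are $q$ and $\delta>0$ such that the following holds when $n$ has no prime factor $\le q$. If $h\ne0$ is supported on a union of two $q$-free sets, then $|Fh(t)|\le\delta\norm{h}_2$ for at most $\epsilon n$ values of $t$.
\end{thm}

\subsection{Contribution and connections to previous works}

For Fourier measurements, the efficient decoders of \cite{NT,Li,FG,CD} that tolerate a constant fraction of errors all assume random error locations. Guarantees for arbitrary errors and all sparse signals allow a fraction of order $1/k$ at best \cite{SKPB,ABJN}. More is possible if the matrix is changed by a random modulation \cite{ZGLS}. Chen and De \cite{CD} treat adversarial fractions approaching $1/2$ for signals on the circle whose amplitudes lie on a grid. They describe that procedure as sample efficient but not computationally efficient. For prime $n$, Tao's uncertainty principle \cite{Tao} gives uniqueness for all sparse signals, but it provides neither stability nor a fast decoder. Bourgain's $\Lambda(p)$ theorem \cite{Bou} has been used to recover signals from data missing on a known random set; see \cite{BIK}. An inequality of that type keeps $Fh$ large on some constant fraction of the points, while we need a fraction close to one.

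For Gaussian matrices, $\ell_1$ decoding corrects an adversarial fraction of about $0.239$ \cite{DMT,KP}. Karmalkar, Klivans and Kothari \cite{KKK} and Raghavendra and Yau \cite{RY} gave list decoders for regression when the design has a sum-of-squares certificate of anti-concentration; see \cite{BKRTV} for further certificates. We use their scheme, including the rounding step of \cite{KKK}. Their hypothesis fails for Fourier rows, even in sparse directions. The new ingredients are as follows.

1) We make the arithmetic of the unknown support a constraint of the relaxation. The difference of two candidates then lives on a union of two $q$-free sets, which may be related to each other in any way the adversary likes.

2) We prove that this difference, once its large coefficients are removed, obeys a Gaussian integration by parts formula with a non-constant variance. The proof is a sum of squares of constant degree. A related phenomenon in ergodic theory is that certain Gaussian systems have only Gaussian ergodic joinings \cite{LPT}.

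3) We treat large coefficients by compactness, adapting the arguments of Zygmund \cite{Zyg} and Mikheev \cite{Mik} for lacunary series; see also \cite{NNS}. This yields Theorem \ref{thm:up}, which keeps the list short from one scale to the next. Between scales we use an approximate model projection in the sense of \cite{HIS}.

\section{Structure of the proof}\label{sec:structure}

The decoder maintains a short list of balls that cover all consistent signals, and halves their radius in each round. A semidefinite relaxation produces many smaller balls, and Theorem \ref{thm:up} allows all but $\lfloor1/\alpha\rfloor$ of them to be discarded.

\subsection{Certified inequalities}

Consider $n^{O(1)}$ variables, each with an alphabet of size $n^{O(1)}$. ``Bounded'' will mean bounded independently of $n,m,k$. A function is \emph{local} if it depends on a bounded number of variables. It has \emph{degree} at most $D$ if it is a sum of functions of $D$ variables each.

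Fix $n^{O(1)}$ constraints $G_i\ge0$ of bounded degree. An inequality $U\ge0$ is \emph{certified} if $U$ is a sum of $n^{O(1)}$ terms
\begin{equation}\label{eq:term}
V^2G_{i_1}\cdots G_{i_l},
\end{equation}
where $l$ and the degree of $V$ are bounded and all coefficients have size $n^{O(1)}$. A local event with indicator $I$ is \emph{excluded} if $-I\ge0$ is certified. We use five standard rules.
\begin{itemize}
\item[(R1)] A local function of size $n^{O(1)}$ that is nonnegative outside a bounded number of excluded events is certified nonnegative. Indeed, adding a multiple of their indicators makes it the square of a local function.
\item[(R2)] Sums and bounded products of certified inequalities are certified. In particular, $\pm U\le U'$ and $\pm V\le V'$ give $\pm UV\le U'V'$.
\item[(R3)] A fixed polynomial inequality on $\mathbb R$, $[0,\infty)$ or $[0,1]$ may be applied to a function certified to lie in that range. A fixed nonnegative binary form may be applied to any two functions.
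\item[(R4)] If $p_i\ge0$ and $\sum p_i\le1$, then $\bar U=\sum p_iU_i$ obeys $\bar U^2\le\sum p_iU_i^2$. The difference is $\sum p_i(U_i-\bar U)^2+(1-\sum p_i)\bar U^2$.
\item[(R5)] If the pairwise intersections of local events are excluded, their indicators obey $\sum I_i\le1$. Indeed, $1-\sum I_i=(1-\sum I_i)^2-\sum_{i\ne j}I_iI_j$.
\end{itemize}
A \emph{pseudo-expectation of order $D$} is a linear functional $\pE$ with $\pE1=1$ that is nonnegative on all terms \eqref{eq:term} with $l\le D$ and $\deg V\le D$. These functionals form the feasible set of a semidefinite program of polynomial size. They include evaluation at any assignment that obeys the constraints. They respect a certified inequality once $D$ is a large enough constant.

\subsection{Anti-concentration certificate}

We work under the following hypotheses.
\begin{itemize}
\item[(H1)] $\Lambda_1,\Lambda_2$ are disjoint $q$-free sets, and $\Lambda=\Lambda_1\cup\Lambda_2$ has at most $4k$ elements.
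\item[(H2)] $h,h^0$ are Hermitian and supported on $\Lambda$, with $\norm{h}_2^2\le1$, $\norm{h^0+h}_2^2\le1$, $\norm{h}_\infty\le\eta$ and $\norm{h^0}_1\le B$.
\item[(H3)] $s\in\{0,1\}^\Omega$ obeys $s_t(\delta^2-f(t)^2)\ge0$ for all $t\in\Omega$, where $f=F(h^0+h)$.
\end{itemize}

\begin{prop}\label{prop:cert}
For every $\epsilon>0$ there are $\delta>0$ and $N$ such that for every $B\ge0$ there are $q$ and $\eta>0$ with the following property. If $n$ has no prime factor $\le q$ and $\beta(\Omega)\le\eta k^{-2N}$, then (H1)--(H3) imply
\begin{equation}\label{eq:cert}
\norm{h}_2^2\,\av{s}_\Omega\le\epsilon .
\end{equation}
Suppose further that $h^0=0$, that $h_\xi$, $s_t$ and $\one[\xi\in\Lambda_i]$ are local functions for which the symmetries hold identically, and that the other hypotheses are certified. (For freeness, disjointness and support, this means that every violation is excluded.) Then \eqref{eq:cert} is certified.
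\end{prop}

Note that $\delta$ does not depend on $B$. The offset $h^0$ is needed only for Theorem \ref{thm:up}.

\subsection{Decoder construction}

\begin{lem}\label{lem:refine}
For all $\alpha,\kappa\in(0,1)$ there are $q,C,\delta_1>0$ such that the following holds if $n$ has no prime factor $\le q$ and $\beta(\Omega)\le k^{-C}/C$. Given $y$, a center $z$ and a radius $r\ge\sigma/\delta_1$, one can compute $n^{O(1)}$ candidates in polynomial time. Every $(\alpha,\sigma)$-consistent $x^\star\in\X(k,q)$ with $\norm{x^\star-z}_2\le r$ is within $\kappa r$ of a candidate.
\end{lem}

\begin{proof}
Rescale so that $r=1$. Apply Proposition \ref{prop:cert} with $\epsilon=(\alpha\kappa/16)^2$ and $B=0$, and put $\delta_1=\delta$. By enlarging $q$ we may assume that $1/n\le\min\{\eta,\delta,\kappa/4\}$.

\emph{Step 1: large coefficients.} At most $\eta^{-2}$ entries of $x^\star-z$ exceed $\eta$ in modulus. We try all ways of correcting this many entries of $z$ by elements of $\eta(\Z+i\Z)$ of modulus at most $2$. One of these $n^{O(1)}$ centers, again called $z$, satisfies $\norm{x^\star-z}_\infty\le\eta$ and $\norm{x^\star-z}_2\le1$.

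\emph{Step 2: relaxation.} The variables are bits $w_\xi=w_{-\xi}$, bits $s_t$ for $t\in\Omega$, and numbers $x_\xi\in n^{-2}(\Z+i\Z)$ with $|x_\xi-z_\xi|\le2\eta$. The constraints exclude the events $\{w_\xi=0,\ x_\xi\ne0\}$ and every violation of $q$-freeness by the set $\{\xi:w_\xi=1\}$. They also require
\[
\sum_\xi w_\xi\le2k,\qquad \norm{x-z}_2^2\le4,\qquad \sum_ts_t\ge\alpha m,\qquad s_t\big(4\delta^2-|y_t-Fx(t)|^2\big)\ge0 .
\]
If the program is feasible, we find the pseudo-expectation of large constant order that minimizes $\norm{u}_2$, where $u_t=\pE s_t$. The candidates are the vectors $\pE[s_tx]/u_t$ with $u_t\ge\alpha^2/2$.

\emph{Step 3: analysis.} Let $\Lambda_1$ be the $q$-free set that carries $x^\star$, and let $E\subset\Omega$ be the set on which $|y_t-Fx^\star(t)|\le\sigma$. Round $x^\star$ to the nearest grid vector $\bar x$, so that $\norm{\bar x-x^\star}_1\le1/n$. The assignment $(w,s,x)=(\one_{\Lambda_1},\one_E,\bar x)$ obeys all constraints. Since the feasible set is convex, the minimality of $u$ gives
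\begin{equation}\label{eq:overlap}
\sum_{t\in E}u_t\ge\norm{u}_2^2\ge\alpha^2m .
\end{equation}
Write $(x-\bar x)/4=h'+ih''$ with $h',h''$ Hermitian. Both vectors satisfy (H1)--(H3) in certified form, with $\Lambda_2=\{w=1\}\setminus\Lambda_1$ and with $s_t\one_E(t)$ in place of $s_t$. Indeed, $\norm{x-\bar x}_\infty\le4\eta$, $\norm{x-\bar x}_2^2\le16$, and $s_t|F(x-\bar x)(t)|^2\le16\delta^2s_t$ for $t\in E$. Adding the two instances of \eqref{eq:cert} yields
\[
\sum_{t\in E}\pE\big[s_t\norm{x-\bar x}_2^2\big]\le32\epsilon m .
\]
The indices with $u_t\ge\alpha^2/2$ contribute at least $\alpha^2m/2$ to \eqref{eq:overlap}. For one of them, by the Cauchy--Schwarz inequality for $\pE$,
\[
\big\|\pE[s_tx]/u_t-\bar x\big\|_2^2\le\pE\big[s_t\norm{x-\bar x}_2^2\big]/u_t\le64\epsilon/\alpha^2=\kappa^2/4 .
\]
This candidate is within $3\kappa/4$ of $x^\star$.

\emph{Step 4: precision.} An index with $|y_t-Fz(t)|>n$ cannot belong to $E$, and we fix $s_t=0$ there. In terms of $x-z$, all constraints and certificates then have coefficients of size $n^{O(1)}$. It therefore suffices to solve the program with tolerance $2^{-n}$, which the ellipsoid method does in polynomial time (cf.\ \cite{RW}). The resulting error, and the rounding of the candidates to the grid, are absorbed by the remaining $\kappa/4$.
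\end{proof}

\section{Proof of the certificate}\label{sec:cert}

Throughout this section (H1)--(H3) hold, $a_\xi=|h_\xi|$ and $g=Fh$. We assume that $q$ exceeds the bounded lengths of all relations that occur. When $h^0=0$, every inequality we need is obtained from (R1)--(R5), so one argument proves both parts of Proposition \ref{prop:cert}.

\subsection{Auxiliary estimates}

A list is \emph{reduced} if it has no two opposite entries. In a $q$-free set, two reduced lists with the same sum and total length at most $q$ are rearrangements of each other. We refer to this as \emph{uniqueness}. In particular, each $d\ne0$ is a difference of two elements of $\Lambda_i$ in at most two ways. Among three elements of $\Lambda$, two lie in the same $\Lambda_i$. Hence, for distinct nonzero $d,d'$,
\begin{equation}\label{eq:twelve}
\#\{\xi:\ \xi,\ \xi-d,\ \xi-d'\in\Lambda\}\le12 .
\end{equation}
Counts of this kind are certified by (R5).

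Let $v$ be Hermitian and supported on $\Lambda$, with $\norm{v}_2\le1$, and let $v_i$ be its restriction to $\Lambda_i$. Only paired lists contribute to $\av{(Fv_i)^{2j}}$, so this moment is at most $(2j-1)!!\le j^j$. From $(U+V)^{2j}\le2^{2j-1}(U^{2j}+V^{2j})$ we obtain
\begin{equation}\label{eq:moment}
\av{(Fv)^{2j}}\le(4j)^j .
\end{equation}
Taking $v=a$ shows that, for every $\tau\in\Z_n$,
\begin{equation}\label{eq:W}
\sum_{\xi_1+\dots+\xi_j=\tau}a_{\xi_1}\cdots a_{\xi_j}=\av{(Fa)^j\operatorname{Re}\chi_\tau}\le\tfrac12\big(1+(4j)^j\big).
\end{equation}

A substantial part of $\Lambda_2$ may be a translate of a part of $\Lambda_1$. We detect such translations by
\[
\pi(d)=\sum_{i=1}^2\ \sum_{\xi\ne\xi'\in\Lambda_i}a_\xi^2a_{\xi'}^2\,\one[d-\xi,\ d-\xi'\in\Lambda_{3-i}] .
\]
We have $0\le\pi(d)=\pi(-d)\le1$. By uniqueness a pair $\xi\neq\xi'$ contributes to at most two values of $d$, so $\sum_d\pi(d)\le2$. For an integer $L$ define the soft cutoff
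\[
\omega(0)=1,\qquad\omega(d)=1-(1-\pi(d))^L\quad(d\ne0).
\]
By (R3),
\begin{equation}\label{eq:omega}
0\le\omega\le1,\qquad\sum_{d\ne0}\omega(d)\le2L,\qquad\pi(d)(1-\omega(d))\le1/L .
\end{equation}
The next lemma shows that a large product family of relations can only come from translations.

\begin{lem}\label{lem:box}
For integers $b\ge1$ and $0\le c\le b$ there is a power of two $R$ with the following property. Let $X_1,\dots,X_b\subset\Z_n$ have $R$ elements each. Suppose that for every $\bu\in X_1\times\dots\times X_b$ there is a reduced list $\bv(\bu)$ of length $c$, from a fixed $4b$-free set, with $\sum\bu+\sum\bv(\bu)=\tau$. Then $c=b$. Moreover, there are a point $\bu$, an entry $v$ of $\bv(\bu)$ and distinct $u',u''\in X_1\setminus\{u_1\}$ such that, with $d=u_1+v$, both $d-u'$ and $d-u''$ occur in the lists $\bv(\cdot)$.
\end{lem}

\begin{proof}
Encode a list by an integer vector with one coordinate for each pair $\{\zeta,-\zeta\}$, counting $\zeta$ as $+1$ and $-\zeta$ as $-1$. Let $\Phi(\bu)$ encode $\bv(\bu)$, so that $\norm{\Phi(\bu)}_1=c$. Fix a base point $\bu^0$. Changing the $i$th entry of a point from $u_i^0$ to $u$ changes $\Phi$ by a vector of norm at most $2c$ that represents $u_i^0-u$. By uniqueness this vector $\Delta_i(u)$ does not depend on the other entries. Thus each $\Delta_i$ is injective, and
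\[
\Phi(\bu)=\Phi(\bu^0)+\sum_i\Delta_i(u_i).
\]

Regard $\Delta_i(u)$ as a set of at most $2c$ pairs (coordinate, nonzero value). The sunflower lemma \cite{ER} states that a large enough family of distinct sets of bounded size contains any prescribed number of sets with the same pairwise intersection. So, on as large a subset of $X_i$ as we wish, $\Delta_i(u)=U_i+V_i(u)$, where $U_i$ is fixed and the petals $V_i(u)$ share no pair. At most one petal is zero, and each coordinate occurs in at most $4c$ petals.

Put $U=\Phi(\bu^0)+\sum_iU_i$. We can greedily select three elements of each $X_i$ whose petals are nonzero, with all $3b$ supports disjoint from one another and from the support of $U$. For a point $\bu$ made of selected elements,
\[
c=\norm{U}_1+\sum_i\norm{V_i(u_i)}_1\ge b .
\]
Hence $c=b$, and each selected petal encodes a single entry $v_i(u_i)$ of $\bv(\bu)$. Since $U_1+V_1(u)$ represents $u_1^0-u$, the sum $u+v_1(u)$ takes the same value $d$ at the three selected elements of $X_1$.
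\end{proof}

\subsection{Integration by parts}

\begin{lem}\label{lem:unmatched}
Let $j\ge1$ and $\epsilon'>0$. If $q$, $L$ and $1/\eta$ are large enough in terms of $j$ and $\epsilon'$, then for every $\tau$,
\[
\sum_{\xi_0+\dots+\xi_j=\tau}a_{\xi_0}\cdots a_{\xi_j}\prod_{i=1}^j\big(1-\omega(\xi_0+\xi_i)\big)\le\epsilon' .
\]
\end{lem}

\begin{proof}
Terms in which some $\xi_i$ equals $-\xi_0$ vanish. In the other terms, delete opposite pairs until the list is reduced, and drop their factors $1-\omega$. Summing over a deleted pair costs $\sum a_\xi^2\le1$. Up to a factor depending on $j$, it therefore suffices to bound sums
\[
\Sigma=\sum a_\bu a_\bv\,\theta(\bu,\bv),\qquad \theta(\bu,\bv)=\prod_{l}\big(1-\omega(u_1+v_l)\big),
\]
and the same sums with the two sets exchanged. Here $\bu\in\Lambda_1^b$ and $\bv\in\Lambda_2^c$ run over reduced lists with total sum $\tau$, the entry $u_1$ stands for $\xi_0$, and $a_\bu=\prod_i a_{u_i}$. When $b\ne c$, we replace $\theta$ by $1$ and name the two sets so that $b>c$. Thus $b\ge c$ in all cases.

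Put $p_u=a_u^2\one[u\in\Lambda_1]$ and
\[
\phi(\bu)=\sum_\bv\one[\bv\subset\Lambda_2]\,\theta(\bu,\bv),\qquad\bar\phi=\sum_\bu p_{u_1}\cdots p_{u_b}\phi(\bu),
\]
where $\bv$ runs, up to rearrangement, over the reduced lists of length $c$ with sum $\tau-\sum\bu$. By uniqueness and (R5), $0\le\phi\le1$, and each $\bv$ occurs in $\Sigma$ with at most $b!$ lists $\bu$. The inequality $a_\bu a_\bv\le Ma_\bu^2+a_\bv^2/M$ gives, for any $M>0$,
\begin{equation}\label{eq:Sigma}
\Sigma\le c!\,M\bar\phi+b!/M .
\end{equation}

Take $R$ from Lemma \ref{lem:box}. We apply (R4) $\log_2R$ times for each coordinate in turn, as in the proof of Erd\H{o}s's box theorem \cite{Erd}. This yields
\begin{equation}\label{eq:boxcount}
\bar\phi^{\,R^b}\le\sum_Xp(X)\prod_{\bu\in X_1\times\dots\times X_b}\phi(\bu),
\end{equation}
where $X$ runs over arrays with $b$ rows $X_i$ of length $R$, and $p(X)$ is the product of the weights of all entries. Arrays with a repetition in some row contribute at most $bR^2\eta^2$.

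For any other array, expand the product in \eqref{eq:boxcount} as a sum over choices of the lists $\bv(\bu)$. A choice whose entries violate freeness is excluded, and Lemma \ref{lem:box} applies to every other choice. If $b>c$, no term is left. If $b=c$, a remaining term is at most
\[
\prod_{\bu}\one[\bv(\bu)\subset\Lambda_2]\ \sum\big(1-\omega(d)\big)\one[d-u',\ d-u''\in\Lambda_2].
\]
The last sum runs over the at most $cR^{b+2}$ positions of $(\bu,v,u',u'')$, and $d=u_1+v$. Fix one position. First sum out the lists attached to the other points, using (R5). Next sum over $u'\ne u''$ with their weights, which gives at most $(1-\omega(d))\pi(d)\le1/L$. All remaining sums are at most one. Therefore
\[
\bar\phi^{\,R^b}\le bR^2\eta^2+cR^{b+2}/L .
\]
By (R3), $\bar\phi\le M^{-2}+M^{2R^b}\bar\phi^{\,R^b}$ for $M\ge1$. Insert this in \eqref{eq:Sigma}, take $M$ large, and then take $L$ and $1/\eta$ large.
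\end{proof}

The part of the variance is played by the real function
\[
\Gamma=\sum_{\xi,\xi'}\omega(\xi+\xi')\,h_\xi h_{\xi'}\chi_{\xi+\xi'} .
\]

\begin{lem}\label{lem:stein}
Let $j\ge0$ and $\epsilon'>0$. If $q$ and $L$ are large enough, and $\eta$ is small enough in terms of $j,\epsilon',L$, then for every $\tau$,
\[
\big|\av{\chi_{-\tau}\,(g^{j+1}-j\,\Gamma g^{j-1})}\big|\le\epsilon' .
\]
For $\tau=0$ the average is real, and both one-sided bounds are certified.
\end{lem}

\begin{proof}
For $j=0$ the average is $h_\tau$. For $j\ge1$ it equals
\[
\sum_{\xi_0+\dots+\xi_j=\tau}h_{\xi_0}\cdots h_{\xi_j}\Big(1-\sum_{i=1}^j\omega_i\Big),\qquad\omega_i=\omega(\xi_0+\xi_i).
\]
We have
\[
\pm\Big(1-\sum_i\omega_i\Big)\le\prod_i(1-\omega_i)+\sum_{i<l}\omega_i\omega_l .
\]
These inequalities are multilinear and hold on $\{0,1\}^j$, so they follow from (R2). The product is controlled by Lemma \ref{lem:unmatched}. By \eqref{eq:W} and \eqref{eq:omega}, each term $\omega_i\omega_l$ contributes at most
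\[
C_j\sum_{d,d'}\omega(d)\omega(d')\sum_\xi a_\xi a_{d-\xi}a_{d'-\xi}\le C_j(2L+1)^2\eta . \qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:cert}}

\begin{proof}[Part 1: the variance is rarely small]
For $\xi\ne\zeta$ put $\omega_{\xi\zeta}=\omega(\xi-\zeta)\one[\xi,\zeta\in\Lambda]$, and let $\omega_{\xi\xi}=0$. Define
\[
S_\xi=\sum_\zeta\omega_{\xi\zeta},\qquad S'_\xi=\sum_{\zeta\ne\zeta'}\omega_{\xi\zeta}\omega_{\xi\zeta'},\qquad\Gamma_0=\sum_\xi a_\xi^2S'_\xi .
\]
By \eqref{eq:twelve} and \eqref{eq:omega}, $0\le\Gamma_0\le48L^2\eta^2$, and we take $\eta$ so small that this is at most one. Since $S'_\xi\ge S_\xi^2-S_\xi$, we have $1-S_\xi+S'_\xi\ge(1-S_\xi)^2$. Expanding the squares verifies the identity
\begin{equation}\label{eq:Gplus}
\Gamma^+:=\Gamma+\Gamma_0=\sum_\xi(1-S_\xi+S'_\xi)a_\xi^2+\frac12\sum_{\xi,\zeta}\omega_{\xi\zeta}|h_\xi\chi_\xi+h_\zeta\chi_\zeta|^2 .
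\end{equation}
In particular $\Gamma^+\ge0$.

If $\vartheta$ is the angle between $h_\xi\chi_\xi(t)$ and $-h_\zeta\chi_\zeta(t)$, then
\begin{equation}\label{eq:two}
|h_\xi\chi_\xi(t)+h_\zeta\chi_\zeta(t)|^2\ge\sin^2(\vartheta/2)\,(a_\xi^2+a_\zeta^2).
\end{equation}
Fix $\gamma\in(0,1)$. The factor $\sin^2(\vartheta/2)$ is at least $\gamma^2$ unless $\chi_{\xi-\zeta}(t)$ lies in an arc of length at most $2\pi\gamma$. Let $K=\lceil1/\gamma\rceil\le q$, so that $l(\xi-\zeta)\ne0$ for $1\le l\le K$. By the Erd\H{o}s--Tur\'an inequality, the fraction of $t\in\Omega$ in the arc is at most $\gamma+O(1/K+K\beta(\Omega))$. This is at most $C_0\gamma$, with $C_0$ absolute, once $\eta\le\gamma^2$. The arc depends only on $h_\xi$ and $h_\zeta$, so (R1) gives
\[
\av{s\,|h_\xi\chi_\xi+h_\zeta\chi_\zeta|^2}_\Omega\ge\gamma^2(a_\xi^2+a_\zeta^2)\big(\av{s}_\Omega-C_0\gamma\big).
\]
Substituting in \eqref{eq:Gplus}, we obtain
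\begin{equation}\label{eq:lower}
\av{s\,\Gamma^+}_\Omega\ge\gamma^2\big(\norm{h}_2^2+\Gamma_0\big)\big(\av{s}_\Omega-C_0\gamma\big)\ge\gamma^2\big(\norm{h}_2^2\av{s}_\Omega-2C_0\gamma\big).
\end{equation}
\end{proof}

\begin{proof}[Part 2: the variance has little mass where $f$ is small]
For odd $N$, let $T_N$ be the Chebyshev polynomial and put $Y=10\sqrt N$. Define
\[
Q(z)=\frac{T_N(z/Y)}{Nz/Y},\qquad P(z)=\int_0^zQ^2 .
\]
The polynomial $Q^2$ is even and equals $1$ at the origin. Hence $Q(z)^2\ge1-z^2/(2\delta^2)$ on $\mathbb R$ for some $\delta=\delta(N)>0$. With (H3), this gives $2Q(f(t))^2\ge s_t$.

We have $|Q(z)|\le\min\{1,Y/(N|z|)\}$ for $|z|\le Y$, and $|Q(z)|\le(2|z|/Y)^N$ otherwise. Therefore, on all of $\mathbb R$,
\[
Q(z)^2\le1+\Big(\frac{z^2}{25N}\Big)^{N},\qquad P(z)^2\le\frac{800}N+2z^2\Big(\frac{z^2}{25N}\Big)^{2N}.
\]
By \eqref{eq:moment}, $\av{Q(f)^2}\le2$ and $\av{P(f)^2}=O(1/N)$. It follows that
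\[
\av{gP(f)}\le N^{-1/2}\av{g^2}+N^{1/2}\av{P(f)^2}\le C_1N^{-1/2}
\]
with $C_1$ absolute.

Now expand $P(f)=P(Fh^0+g)$ in powers of $g$. The coefficients are trigonometric polynomials whose Fourier $\ell_1$-norms are bounded in terms of $N$ and $B$. They are constants when $h^0=0$. Since $P'=Q^2$, Lemma \ref{lem:stein} for $j<2N$ gives
\[
\av{\Gamma\,Q(f)^2}\le\av{gP(f)}+C_{N,B}\,\epsilon' .
\]
Finally, $\norm{h}_1\le(|\Lambda|+\norm{h}_2^2)/2\le3k$, so the Fourier $\ell_1$-norm of $\Gamma^+Q(f)^2$ is at most $C_{N,B}k^{2N}$. Passing from $\Z_n$ to $\Omega$, term by term, changes its average by at most $C_{N,B}\eta$. Altogether,
\begin{equation}\label{eq:upper}
\av{s\,\Gamma^+}_\Omega\le2\av{\Gamma^+Q(f)^2}_\Omega\le2C_1N^{-1/2}+2C_{N,B}(\epsilon'+\eta)+192L^2\eta^2 .
\end{equation}

Choose $\gamma$ with $2C_0\gamma\le\epsilon/2$, and then $N$ with $2C_1N^{-1/2}\le\gamma^2\epsilon/4$. This fixes $\delta$ independently of $B$. Next choose $\epsilon'$, then $L$ and $q$, and then $\eta$, so that \eqref{eq:upper} is at most $\gamma^2\epsilon/2$. Comparing with \eqref{eq:lower} proves \eqref{eq:cert}.
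\end{proof}

\section{Proof of Theorems \ref{thm:list}, \ref{thm:info} and \ref{thm:up}: dealing with all scales}\label{sec:thms}

\subsection{Proof of Theorem \ref{thm:up}}

One of the real and imaginary parts of $Fh$ carries half of the energy, so it suffices to treat Hermitian $h$ of unit norm. We may also take the two sets to be disjoint. Suppose the theorem fails for some $\epsilon$. Then there are counterexamples $h^{(l)}$ with $q_l\to\infty$ and $\delta_l\to0$.

Pick one frequency from each opposite pair in the support of $h^{(l)}$, and order these as $\xi_1^{(l)},\xi_2^{(l)},\dots$ by decreasing magnitude. Call the coefficients $c_i^{(l)}$, padded with zeros. Along a subsequence, $c_i^{(l)}\to c_i$ for every $i$. Let $W=1-2\sum_i|c_i|^2\ge0$ be the energy that escapes to small coefficients.

\emph{Case 1: $W>0$.} Take $\delta$ from Proposition \ref{prop:cert} with $\epsilon W/4$ in place of $\epsilon$. Fix $J$ with $2\sum_{i>J}|c_i|^2<\epsilon\delta^2/16$. Let $J_l\to\infty$ so slowly that $\sum_{i\le J_l}|c_i^{(l)}-c_i|^2\to0$. Split $h^{(l)}$ into a head $h^0$ ($i\le J$), a middle part, and a tail $h$ ($i>J_l$). Then $\norm{h^0}_1\le\sqrt{2J}$, $\norm{h}_\infty\to0$ and $\norm{h}_2^2\to W$.

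For large $l$, Chebyshev's inequality shows that the transform of the middle part exceeds $\delta/2$ on a fraction at most $\epsilon/4$ of the points. Thus $|F(h^0+h)|\le\delta$ on a fraction at least $3\epsilon/4$. This contradicts Proposition \ref{prop:cert} for $\Omega=\Z_n$, whose bias is zero.

\emph{Case 2: $W=0$.} Keep only the indices with $c_i\ne0$. Pass to a subsequence along which each $\xi_i^{(l)}$ eventually stays in the same one of the two sets, and each integer relation among finitely many $\xi_i^{(l)}$ eventually always holds or always fails. Let $H$ be the abelian group with generators $\xi_i$ and the relations that eventually hold. It is torsion-free, because the least prime factor of the length tends to infinity. Its dual group $G$ is therefore compact and connected.

The set $\Lambda=\{\pm\xi_i\}\subset H$ is a union of two sets that are $q$-free for every $q$. So \eqref{eq:twelve} and \eqref{eq:moment} hold on $G$. Let $f=2\operatorname{Re}\sum_ic_i\chi_{\xi_i}\in L_2(G)$. The moments of each partial sum of $Fh^{(l)}$ converge to those of the corresponding partial sum of $f$. Since $W=0$, the remainders are uniformly small in $L_2$. Hence $Fh^{(l)}\to f$ in distribution, and $Z=\{f=0\}$ has measure at least $\epsilon$.

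We claim that, for every $E\subset G$ of positive measure, the functions with spectrum in $\Lambda$ that vanish on $E$ form a finite-dimensional space. Nontrivial characters of $G$ are uniformly distributed on the circle. By \eqref{eq:two}, there is thus a $\gamma>0$ with $\int_E|u|^2\ge\gamma\norm{u}_2^2$ for all $u$ having at most two frequencies. By \eqref{eq:moment}, $\norm{u}_4^2\le C\norm{u}_2^2$ for all $u$ with spectrum in $\Lambda$. So a real trigonometric polynomial $\varphi$ close enough to $\one_E$ in $L_2$ satisfies
\begin{equation}\label{eq:phi}
\Big|\int(\varphi-\one_E)|u|^2\Big|\le\frac\gamma4\norm{u}_2^2
\end{equation}
for all such $u$.

Join two distinct elements of $\Lambda$ if their difference is a frequency of $\varphi$. By \eqref{eq:twelve}, only finitely many elements have two or more neighbors. If the spectrum of $u$ avoids these, then $u$ is a sum of blocks $u_j$ with at most two frequencies each and no edges between blocks. Then $\int\varphi|u|^2=\sum_j\int\varphi|u_j|^2$. Applying \eqref{eq:phi} to $u$ and to each $u_j$ gives $\int_E|u|^2\ge\frac\gamma2\norm{u}_2^2$. A function vanishing on $E$ is therefore determined by finitely many of its coefficients, which proves the claim.

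A nonzero trigonometric polynomial on $G$ factors through a finite-dimensional torus, so its zero set is null. In particular $f$ has infinitely many frequencies. For any neighborhood $O$ of zero, the translates $f(\cdot+t)$ with $t\in O$ span an infinite-dimensional space. Otherwise their coefficients $c_i\chi_{\xi_i}(t)$ would be linearly dependent as functions of $t\in O$. By continuity of translation, we can thus choose $t_1,t_2,\dots$ such that the translates are linearly independent and $|Z\setminus(Z-t_j)|\le2^{-j-1}|Z|$. All of them vanish on $Z\cap\bigcap_j(Z-t_j)$, which has positive measure. This contradicts the claim. \qed

\subsection{Proof of Theorem \ref{thm:info}}

Put $\ell=\lfloor1/\alpha\rfloor+1$. Since $\ell\alpha>1$, we can fix $\epsilon>0$ with
\begin{equation}\label{eq:johnson}
\ell(\alpha-\epsilon)-\ell^2\epsilon>1 .
\end{equation}
Let $q_0$ and $2\delta_0\le1$ be constants for which Theorem \ref{thm:up} holds with $\epsilon/2$.

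For each union of two $q_0$-free sets of size at most $2k$, take a $(\delta_0/\sqrt n)$-net of the unit vectors supported there. There are at most $(n/\delta_0)^{O(k)}$ net points in total. Hoeffding's inequality \cite{Hoe} is valid for sampling without replacement. It shows that, for a given net point $h$, the bound $|Fh|\le2\delta_0$ holds at more than $\epsilon m$ points of $\Omega$ with probability at most $e^{-\epsilon^2m/2}$. We also have $\norm{Fv}_\infty\le\sqrt n\norm{v}_2$ for all $v$. Hence, if $m\ge Ck\log n$, then with probability at least $1-1/n$,
\begin{equation}\label{eq:sep}
\#\{t\in\Omega:\ |F(x-x')(t)|\le\delta_0\norm{x-x'}_2\}\le\epsilon m\qquad\text{for all distinct }x,x'\in\X(k,q_0).
\end{equation}

\begin{lem}\label{lem:pack}
Assume \eqref{eq:sep}. A family of $(\alpha-\epsilon,\sigma')$-consistent members of $\X(k,q_0)$ with pairwise distances greater than $2\sigma'/\delta_0$ has at most $\lfloor1/\alpha\rfloor$ members.
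\end{lem}

\begin{proof}
By \eqref{eq:sep}, any two of the agreement sets share at most $\epsilon m$ points. By inclusion--exclusion and \eqref{eq:johnson}, $\ell$ such sets would cover more than $m$ points.
\end{proof}

Theorem \ref{thm:info} follows by centering balls of radius $2\sigma/\delta_0$ at a maximal family of this kind, with $\sigma'=\sigma$. \qed

\subsection{Proof of Theorem \ref{thm:list}}

Keep $\epsilon,q_0,\delta_0$ as above, and put $K_0=2(1+\sqrt{q_0})$.

\begin{lem}\label{lem:proj}
From any $z\in\C^n$ one can compute in polynomial time a vector $\tilde z\in\X(k,q_0)$ such that $\norm{\tilde z-x}_2\le K_0\norm{z-x}_2$ for all $x\in\X(k,q_0)$.
\end{lem}

\begin{proof}
Give each pair $\{\xi,-\xi\}$, $\xi\ne0$, the weight $|z_\xi|^2+|z_{-\xi}|^2$. Let $z'$ be the restriction of $z$ to the $k$ heaviest pairs, so that $\norm{z'-x}_2\le2\norm{z-x}_2$. Each violation of $q_0$-freeness among these pairs involves at most $q_0$ of them. The pairs outside the free set of $x$ meet every violation, and their total weight is at most $\norm{z'-x}_2^2$. For sets of size at most $q_0$, the algorithm of \cite{BYE} finds a hitting set of weight at most $q_0$ times the minimum. Deleting it from $z'$ gives $\tilde z$.
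\end{proof}

Choose $\kappa=\sqrt\epsilon\,\delta_0/(32K_0)$, and take $q\ge q_0$ and $\delta_1$ from Lemma \ref{lem:refine}. Note that $K_0$ does not depend on $q$, and that $\X(k,q)\subset\X(k,q_0)$. By Hoeffding's inequality, $\beta(\Omega)=O(\sqrt{\log n/m})$ with probability at least $1-1/n$. For $m\ge Ck^C\log n$ we may thus assume \eqref{eq:sep}, the bias condition of Lemma \ref{lem:refine}, and $\beta(\Omega)\le1/(4k)$.

Call the $(\alpha,\sigma)$-consistent members of $\X(k,q)$ \emph{solutions}. Taking $x'=0$ in \eqref{eq:sep} shows that every solution has norm at most $r_0=(\norm{y}_\infty+\sigma)/\delta_0$. The decoder starts with the list $\{0\}$ and $r=r_0$. While $r\ge\sigma\max\{16/\delta_0,1/\delta_1\}$, it performs the following round.
\begin{enumerate}
\item Apply Lemma \ref{lem:refine} to each member of the list, and Lemma \ref{lem:proj} to each resulting candidate.
\item Discard the vectors that are not $(\alpha-\epsilon,\delta_0r/8)$-consistent.
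\item From the rest, select a maximal subset with pairwise distances greater than $r/4$. Make it the new list, and halve $r$.
\end{enumerate}
By Lemma \ref{lem:pack}, the list never has more than $\lfloor1/\alpha\rfloor$ members.

We show by induction that every solution $x^\star$ stays within $r$ of the list. Step 1 produces a vector $\tilde z$ with $\norm{\tilde z-x^\star}_2\le K_0\kappa r\le r/4$. As $\tilde z-x^\star$ is $4k$-sparse,
\[
\av{|F(\tilde z-x^\star)|^2}_\Omega\le\big(1+4k\beta(\Omega)\big)(K_0\kappa r)^2\le\tfrac\epsilon2(\delta_0r/16)^2 .
\]
So $|F(\tilde z-x^\star)|$ exceeds $\delta_0r/16$ at fewer than $\epsilon m$ points. Since $\sigma\le\delta_0r/16$, the vector $\tilde z$ survives Step 2. After Step 3, $x^\star$ is within $r/2$ of the new list, as required.

The decoder stops after $O(\log(2+\norm{y}_\infty/\sigma))$ rounds with $r\le C\sigma$, and each round takes polynomial time. \qed

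\section{Oracle inequalities and optimality}\label{sec:oracle}

Suppose an oracle reveals $T$ and the set of reliable measurements. Two signals that differ by $2\sigma$ in one coordinate can produce the same data under noise of modulus $\sigma$. The oracle's worst-case error is thus at least $\sigma$. Theorem \ref{thm:list} and Corollary \ref{cor} match this up to a factor depending only on the corruption rate, whereas the bound in \cite{NT} loses a factor $\sqrt n$.

The list size cannot be reduced, since $\Omega$ can be shared equally among $\lfloor1/\alpha\rfloor$ arbitrary signals. For the same reason unique recovery fails at $\rho=1/2$. Some condition on $n$ is needed: for even $n$ the characters $\chi_\xi$ and $\chi_{\xi+n/2}$ agree at half of the points, so about $m/4$ errors can confuse them. Some condition on the support is needed even for prime $n$: the transform $((1+\chi_1)/2)^{k-1}$ of a $k$-sparse vector of norm at least $k^{-1/2}$ is exponentially small in $k$ outside the interval $|t|\le\rho n/4$.

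Finally, a decoder other than \eqref{eq:l1} is necessary. The following is a variant of the familiar Dirac comb example \cite{CRT}.

\begin{prop}\label{prop:l1}
Let $100\le k\le m$. With probability at least $1-2e^{-cm/\sqrt k}$ over $\Omega$, the following holds for every $T$ of size $k$ and every $\lambda>0$. There are $x^\star$ supported on $T$ and $e^\star$ with at most $18m/\sqrt k$ nonzero entries such that $(x^\star,e^\star)$ is not the unique minimizer of \eqref{eq:l1}.
\end{prop}

\begin{proof}
Averaging over signs gives a $\pm1$ vector $x^\star$ on $T$ with $\norm{F_\Omega x^\star}_1\le m\sqrt k$. If $\lambda\le\sqrt k/m$, take $e^\star=0$. Then $(0,F_\Omega x^\star)$ costs no more than $(x^\star,0)$.

Otherwise let $l=\lceil4n/\sqrt k\rceil$ and $b(t)=(1-|t|/l)_+$. By positivity of the Fej\'er kernel, $b=Fv$ with $\norm{v}_1=b(0)=1$. Let $e^\star$ be the restriction of $b$ to $\Omega$. By Chernoff's bound, with the stated probability $e^\star$ has at most $18m/\sqrt k$ nonzero entries and $\norm{e^\star}_1\ge2m/\sqrt k$. Then $\lambda\norm{e^\star}_1>1$, so $(x^\star+v,0)$ costs less than $(x^\star,e^\star)$.
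\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

Dense error correction from Fourier measurements does not require random errors. On almost every small support, the best possible fraction of adversarial errors can be corrected stably and in polynomial time, in both the unique and the list sense.

The result has clear limits. The constants come partly from compactness and are not explicit, and the decoder is far from practical. The efficient version uses $k^{C}\log n$ measurements and requires $k\le n^c$, so in the random-error model the bounds of \cite{NT} remain much better. Lower bounds for Gaussian designs in the statistical query model \cite{DKPPS} suggest that the exponent $C$ has to grow as $\alpha\to0$. We do not know the best exponents, or whether Theorem \ref{thm:unique} holds for all $k\le n^{1-\epsilon}$ when $\Omega=\Z_n$.

\end{document}
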